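# Optimal rates for ranking a nearly isotonic matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pilliat, Carpentier and Verzelen showed that the rows of an $n\times d$ permuted isotonic matrix can be ranked at rate $n^{2/3}\sqrt d+n$, which can be much smaller than the reconstruction rate $R=n^{1/3}d+n$. We determine how much of this advantage remains when the mean of the observations is only within Frobenius distance $\varepsilon$ of such a matrix. We assume entries in $[0,1]$, one subGaussian observation per entry on average, $d\le n^{4/3}$ and $\varepsilon^2\le nd$. Up to polylogarithmic factors, the minimax ranking risk is then
$$\sqrt{nR}+(n\varepsilon^2)^{1/4}\sqrt R+R^{1/3}\varepsilon^{4/3}+\varepsilon^2 .$$
The well-specified rate therefore survives only up to $\varepsilon^2\approx n$. Moreover, any oracle inequality for ranking with a polylogarithmic leading constant has a remainder of order $R$, again up to polylogarithmic factors. The lower bounds hold for all estimators. The matching procedure does not run in polynomial time.

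## 1. Introduction

A ranking of $n$ experts from their answers to $d$ questions is unambiguous when a better expert is better on every question. This is the isotonic model of Flammarion, Mao and Rigollet [5]. Pilliat, Carpentier and Verzelen [14] found its optimal rates and showed that ranking the experts is easier than estimating their abilities. For $n=d$, the two risks are $n^{7/6}$ and $n^{4/3}$.

The assumption is unlikely to hold exactly, since experts have specialties. For reconstruction this does little harm: least squares satisfies an oracle inequality, in which the approximation error is added to the well-specified rate [5]. One would like to strengthen the ranking guarantee of [14] in the same way.

We prove that this is impossible, and we compute the best guarantee that does hold. A perturbation much smaller than the ranking error can hide the direction in which nearby experts are ordered.

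### 1.1 Problem formulation

Let $\mathbb C_{\rm iso}$ be the set of matrices in $[0,1]^{n\times d}$ with nondecreasing columns. For a permutation $\pi$, row $r$ of $M_{\pi^{-1}}$ is row $\pi^{-1}(r)$ of $M$. We call $M$ *$\pi$-isotonic* if $M_{\pi^{-1}}\in\mathbb C_{\rm iso}$. Let $\Theta(\varepsilon)$ be the set of triples $(A,M,\pi^*)$ such that
$$A\in[0,1]^{n\times d},\qquad M\text{ is $\pi^*$-isotonic},\qquad \|A-M\|_F\le\varepsilon .$$
The perturbation $B=A-M$ is arbitrary but fixed before sampling.

We use the sampling scheme of [14] with sampling effort $\lambda=1$. We observe a Poisson$(nd)$ number of independent pairs $(x_t,y_t)$, where $x_t$ is uniform on $[n]\times[d]$ and $y_t=A_{x_t}+\xi_t$. The noise $\xi_t$ is centered and $1$-subGaussian, and its law depends only on $x_t$. The loss and the minimax risk are
$$\mathcal L(\pi)=\|M_{\pi^{-1}}-M_{\pi^{*-1}}\|_F^2,\qquad \mathcal R^*(\varepsilon)=\inf_{\hat\pi}\sup_{\Theta(\varepsilon)}\mathbb E\,\mathcal L(\hat\pi),$$
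where the supremum also runs over noise laws. Throughout, $n\ge2$ and $1\le d\le n^{4/3}$. We set
$$R=n^{1/3}d+n,\qquad \rho(\varepsilon)=\sqrt{nR}+(n\varepsilon^2)^{1/4}\sqrt R+R^{1/3}\varepsilon^{4/3}+\varepsilon^2 .$$

### 1.2 Past results and our contributions

Theorems 2.1 and 2.2 of [14] show that $\mathcal R^*(0)$ is of order $\sqrt{nR}$ up to polylogarithmic factors. In particular, for a numerical constant $c>0$,
$$\mathcal R^*(0)\ge c\,(n^{2/3}\sqrt d+n).\tag{1}$$
See [4] for a recent survey. Under full observation, least squares reconstructs $A$ with error of order $\varepsilon^2+R$ up to logarithms [5, Theorem 3.3 and Section 4]. These results leave the ranking risk between $\sqrt{nR}+\varepsilon^2$ and $R+\varepsilon^2$.

We show that it is $\rho(\varepsilon)$. Table 1 gives the square case. For instance, an approximation error $\varepsilon^2=n^{7/6}$, no larger than the well-specified risk, already raises the risk to $n^{11/9}$.

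| $\varepsilon^2$ | $[0,n]$ | $[n,n^{17/15}]$ | $[n^{17/15},n^{4/3}]$ | $[n^{4/3},n^2]$ |
|---|---|---|---|---|
| Ranking risk | $n^{7/6}$ | $n^{11/12}\varepsilon^{1/2}$ | $n^{4/9}\varepsilon^{4/3}$ | $\varepsilon^2$ |

*Table 1. Optimal rates for $n=d$, up to polylogarithmic factors.*

We also find the optimal trade-off between the leading constant and the remainder of an oracle inequality. We do not treat sparse sampling or $d>n^{4/3}$. Whether $\rho(\varepsilon)$ can be reached in polynomial time remains open.

### 1.3 Connection to the literature

Ranking under exact shape constraints is studied in [10, 12, 13, 14]. From these works we take the comparison of experts on data-selected questions, and from [14] the selection of questions by contrasting the experts above and below a group. The lower bound of [14] hides small contrasts inside the steps of a staircase, and our constructions start from that design.

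The closest phenomenon occurs in tolerant testing [3, 6, 8], where a growing tolerance moves the rate from that of testing to that of functional estimation. Moment matching through polynomial duality comes from functional estimation [2, 9] and was applied to tests of positivity and monotonicity in [7]. Here the moments must be matched jointly in the size of a jump, its location and a contrast between experts, while keeping a common order for all columns.

### 1.4 Overview of our techniques

In both lower bounds, each column has one jump per group of about $n^{2/3}$ rows. The jump sits at one of $m$ locations and is too small to be located. Some columns also order the rows at their jump. In the first construction, $B$ removes the first-order trace of this order. In the second, $B$ removes all odd moments up to a logarithmic degree. The data then cannot tell the true order from the one in which every block is reversed.

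The upper bound separates two tasks. Quadratic statistics, controlled uniformly over all permutations, recover the geometry of the rows. They may leave some blocks reversed. We orient these blocks by a test with a linear and a cubic term. A union bound over permutations would be too costly for the cubic term, so we apply it only to the blocks of one pilot fit, using fresh data.

### 1.5 Notation

The letters $c,C$ denote positive numerical constants that may change from line to line. We write $a\lesssim b$ if $a\le C\log^C(en)\,b$. Row $i$ of $N$ is $N_i$, and $N_{(r)}$ is the row at position $r$ in the order under discussion. Inequalities between vectors are coordinatewise, and $x_-$ is the negative part of $x$. A subscript $Q$ restricts a norm or inner product to the columns in $Q$. For disjoint sets of rows,
$$[U^+,U^-]=\mathbf 1_{U^+}/|U^+|-\mathbf 1_{U^-}/|U^-| .$$

## 2. Results

### 2.1 Minimax lower bound

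**Theorem 2.1.** *If $d\le n^{4/3}$ and $\varepsilon^2\le nd$, then $\mathcal R^*(\varepsilon)\gtrsim\rho(\varepsilon)$.*

The proof uses only standard Gaussian noise. Since $\rho(\varepsilon)\ge\sqrt{nR}\,(\varepsilon^2/n)^{1/4}$, the rate of [14] is lost once $\varepsilon^2/n$ grows polynomially.

### 2.2 Optimal permutation estimation

For $1\le\kappa\le\sqrt{R/n}$, let
$$\Psi_\kappa=\frac R{\kappa^2}+\Big(\frac{nR^2}\kappa\Big)^{1/3}.$$
Section 3 defines an estimator $\hat\pi_\kappa$ whose only tuning parameter is $\kappa$.

**Theorem 2.2.** *Let $d\le n^{4/3}$ and $1\le\kappa\le\sqrt{R/n}$. For every $\varepsilon\ge0$ and every triple in $\Theta(\varepsilon)$,*
$$\mathbb E\,\mathcal L(\hat\pi_\kappa)\lesssim\kappa\varepsilon^2+\Psi_\kappa .$$

When $\varepsilon$ is known, take $\kappa$ to be the maximum of $1$, $(R/\varepsilon^2)^{1/3}$ and $(nR^2/\varepsilon^6)^{1/4}$, capped at $\sqrt{R/n}$. Then $\kappa\varepsilon^2\le\rho(\varepsilon)$. Also $\Psi_\kappa\le2\sqrt{nR}$ if the cap is active, and $\Psi_\kappa\le2\kappa\varepsilon^2$ otherwise. Hence $\mathcal R^*(\varepsilon)\lesssim\rho(\varepsilon)$, which matches Theorem 2.1.

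### 2.3 Optimal oracle inequalities

**Corollary 2.3.** *Let $d\le n^{4/3}$ and $1\le\kappa\le\sqrt{R/n}$. Suppose an estimator satisfies $\mathbb E\,\mathcal L(\hat\pi)\le\kappa\varepsilon^2+\Psi$ on $\Theta(\varepsilon)$ for every $\varepsilon$ and every admissible noise. Then $\Psi\gtrsim\Psi_\kappa$.*

*Proof.* By Theorem 2.1, $\Psi\ge\rho(\varepsilon)/h-\kappa\varepsilon^2$ for all $\varepsilon^2\le nd$, with $1\le h\lesssim1$. The choice $\varepsilon^2=R/(2h\kappa)^3$ gives $\Psi\gtrsim R/\kappa^2$. The choice $\varepsilon^2=(nR^2)^{1/3}/(2h\kappa)^{4/3}$ gives $\Psi\gtrsim(nR^2/\kappa)^{1/3}$. ∎

Thus a polylogarithmic leading constant forces the remainder up to the reconstruction rate. For $n=d$, keeping the remainder $n^{7/6}$ requires $\kappa\gtrsim n^{1/6}$.

This is not an artifact of $M$ being unidentifiable. Let $\mathcal D(\pi)$ be the Frobenius distance from $A_{\pi^{-1}}$ to $\mathbb C_{\rm iso}$, which depends on $A$ alone. Lemma 2.1 of [5] bounds $\mathcal L(\pi)^{1/2}$ by twice the distance from $M_{\pi^{-1}}$ to $\mathbb C_{\rm iso}$. Therefore
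$$\mathcal D(\pi)-\varepsilon\le\mathcal L(\pi)^{1/2}\le2\mathcal D(\pi)+2\varepsilon .$$
The same trade-off thus governs inequalities of the form $\mathbb E\,\mathcal D^2(\hat\pi)\le\kappa\min_\pi\mathcal D^2(\pi)+\Psi$.

## 3. Description of the procedure

From now on $n$ exceeds a large numerical constant. For bounded $n$, Theorem 2.2 is trivial and Theorem 2.1 follows from (1).

Let $m_0=\kappa\wedge(R/(n\kappa^2))^{1/3}\ge1$, and let $m$ be the power of two in $[2m_0,4m_0)$. Then
$$m\le4\kappa,\qquad \Psi_\kappa\lesssim\frac R{\kappa m}\lesssim\Psi_\kappa,\qquad n\kappa m^2\lesssim\Psi_\kappa,\qquad m^5\lesssim\frac Rn .\tag{2}$$
Let $\bar n$ be the smallest power of two with $\bar n\ge n$. Note that $m\le\bar n$.

### 3.1 Subsampling

Put $T_0=\lceil\log_2(2\bar nd)\rceil$ and split the observations at random into $T=2T_0+7$ batches. Let $Y^{(t)}_{ik}$ be the first observation of entry $(i,k)$ in batch $t$ divided by $1-e^{-1/T}$, or $0$ if there is none. Then $Y^{(t)}=A+Z^{(t)}$, where all the noise entries are independent, centered and $\sigma$-subGaussian with $\sigma=CT$. Set $\tau=C\sigma\sqrt{\log n}$ with $C$ large.

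We extend $A$, $M$, the $Y^{(t)}$ and all candidate matrices by virtual rows. These equal $0$ at positions $1-\bar n,\dots,0$ and $1$ at positions $n+1,\dots,2\bar n$. Every permutation fixes them.

### 3.2 Frames of a permutation

Fix a permutation $\pi$. For a dyadic interval $D=(a,b]\subset(0,\bar n]$ and $1\le r\le|D|$, let $U^+(D,r)$ be the rows at positions $b,\dots,b+r-1$. Let $U^-(D,r)$ be those at positions $a-r+1,\dots,a$. Define
$$x_{D,k}(X)=\sqrt{|D|}\,\big([U^+(D,|D|),U^-(D,|D|)]^TX\big)_k .$$
We build one dyadic partition per column by a stopping rule, in the manner of [1], and refine it $m$ times. A cell $(D,k)$ is

- *flagged* if $x_{D',k}(Y^{(0)})>2\tau$ for every dyadic $D'\supseteq D$;
- *open* if $|D|>\bar n/m$, or if its ancestor of length $m|D|$ is flagged;
- *terminal* if it is not open but its parent is.

Ancestors of open cells are open. Every cell is either open or contained in exactly one terminal cell.

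The *frames* of $\pi$ are triples $F=(D,r_F,Q_F)$ of two kinds. In an *open frame*, $r_F\le|D|$ is a power of two and $Q_F=\{k:(D,k)\text{ open}\}$. In a *terminal frame*, $r_F=|D|$ and $Q_F=\{k:(D,k)\text{ terminal}\}$. Each row lies in $O(\log^2n)$ of the sets $U^\pm(D,r_F)$, so $\sum_Fr_F\lesssim n$. For a $\pi$-isotonic matrix $N$, set
$$\Gamma(\pi)=\sum_F\Big(\frac{|Q_F|}{\kappa m^2}+m\sqrt{|Q_F|}\Big),\qquad G(\pi,N)=\sum_{F\text{ terminal}}r_F\,\|N_{(b+r_F-1)}-N_{(a-r_F+1)}\|_{Q_F}^2 .$$

### 3.3 The pilot fit

A *$\pi$-system* is a family $\mathbf u=(u_F)$ of vectors indexed by the frames of $\pi$, such that $\|u_F\|\le1$ and each row lies in the support of at most $\omega=\lceil C\log^2n\rceil$ of them, with $C$ large. Define
$$\mathcal B_N(\mathbf u,\mathbf v)=\sum_F\langle u_F^TN,v_F^TN\rangle_{Q_F},\qquad \mathcal E_N(\mathbf u)=\mathcal B_N(\mathbf u,\mathbf u),\qquad \hat{\mathcal E}(\mathbf u)=\sum_F\langle u_F^TY^{(1)},u_F^TY^{(2)}\rangle_{Q_F}.$$
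The *misfit* $\Delta(N)$ is the smallest $\Delta\ge0$ such that, for all $\pi$ and all $\pi$-systems $\mathbf u$,
$$|\hat{\mathcal E}(\mathbf u)-\mathcal E_N(\mathbf u)|\le\Delta+\sqrt{\Delta\,\mathcal E_N(\mathbf u)/\kappa}+\Gamma(\pi).\tag{3}$$
The pilot $(\pi',M')$ minimizes $\Delta(N)+\Gamma(\pi)+G(\pi,N)/\kappa$ over all pairs in which $N$ is $\pi$-isotonic.

### 3.4 Orienting the frames of the pilot

For each frame $F=(D,r,Q)$ of $\pi'$, we run three steps on the columns in $Q$.

1. **Selection.** Let $e_j=\|M'_{(b+j)}-M'_{(a-j)}\|_Q^2$ for $0\le j<r$. Sort the numbers $1+e_j$ into geometric bins of ratio $1+c_0/\log n$, where $c_0$ is a small constant. The fullest bin contains $p\gtrsim r$ indices $j$. Let $U_0^+$ and $U_0^-$ be the rows at the corresponding positions $b+j$ and $a-j$.

2. **Pruning.** Start from $U^\pm=U^\pm_0$ and repeat the following $T_0$ times, each time with two fresh batches $Y,Y'$. Give row $i$ the score
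$$\big\langle[U^+,U^-]^TY,\ Y_i'-\tfrac12(\bar Y'_{U^+}+\bar Y'_{U^-})\big\rangle_Q ,$$
where a bar denotes an average of rows. Delete the rows of $U^+$ with score $\le0$ and the rows of $U^-$ with score $\ge0$, unless this leaves fewer than $p/2$ rows in one of the sets. This is a variant of Lloyd's iteration, whose contraction was studied in [11].

3. **Sign test.** Let $y^1,\dots,y^4$ be the vectors $\frac{\sqrt p}2[U^+,U^-]^TY$ computed from four fresh batches. Let $s_F\in\{-1,1\}$ be the sign of
$$\sum_{k\in Q:\,|y_k^1|>2\tau}y^1_k|y_k^1|\;+\sum_{k\in Q:\,|y_k^1|\le2\tau}\Big(\frac{y_k^2}m+m\,y_k^2y_k^3y_k^4\Big).\tag{4}$$
Here superscripts index batches.

With the final sets $U^\pm$, put $\tilde u_F=\sqrt{r}\,[U^+,U^-]$.

### 3.5 The estimator

Let $H(N)=\sum_F\|(s_F\tilde u_F^TN)_-\|_{Q_F}^2$, where the sum runs over the frames of $\pi'$. The pair $(\hat\pi_\kappa,\hat M)$ minimizes $\Delta(N)+H(N)$ over all pairs $(\pi,N)$ in which $N$ is $\pi$-isotonic.

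## Appendix A. Proof of Theorem 2.2

Write $\Lambda=\kappa\varepsilon^2+\Psi_\kappa$ and $\hat\pi=\hat\pi_\kappa$. By (2) and the AM–GM inequality,
$$\kappa(n+\varepsilon^2)\lesssim\Lambda,\qquad \Big(n\sum_F|Q_F|\Big)^{1/2}\lesssim\Psi_\kappa+\Gamma(\pi).\tag{5}$$
We often use that squared increments of an isotonic matrix are superadditive: $\|x+y\|^2\ge\|x\|^2+\|y\|^2$ when $x,y\ge0$.

### A.1 Four lemmas

A *matching* $\mathcal M$ is a set of disjoint pairs of non-virtual rows. Its weight under $N$ is $W_N(\mathcal M)=\sum_{\{i,j\}\in\mathcal M}\|N_i-N_j\|^2$. A pair is *inverted* by $\pi$ if $\pi$ and $\pi^*$ order it differently.

**Lemma A.1.** *Let $X$ be the largest value of $W_M$ over matchings of pairs inverted by $\pi$. Then $X/2\le\mathcal L(\pi)\lesssim X$.*

**Lemma A.2.** *With probability at least $1-n^{-4}$, we have $\Delta(M)+\Gamma(\pi^*)+G(\pi^*,M)/\kappa\lesssim\Lambda$.*

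**Lemma A.3.** *Let $N$ be $\pi$-isotonic and let $\mathcal M$ be a matching. For each frame $F$ of $\pi$, let $U_F^\pm\subset U^\pm(D,r_F)$ have size $\gtrsim r_F$. There are sets $\mathcal M_F\subset\mathcal M$, with $|\mathcal M_F|\le8r_F$ and each pair in $O(\log n)$ of them, such that the following holds. Put*
$$u_F=\sqrt{r_F}\,[U_F^+,U_F^-]\,\mathbf 1\{\mathcal M_F\neq\emptyset\},\qquad v_F=r_F^{-1/2}\sum_{\{i,j\}\in\mathcal M_F,\ \pi(i)>\pi(j)}(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}).$$
*Then, with $X=W_N(\mathcal M)$,*
$$X\lesssim\mathcal B_N(\mathbf u,\mathbf v),\qquad\mathcal E_N(\mathbf v)\lesssim X,\qquad\mathcal E_N(\mathbf u)\lesssim X+G(\pi,N).$$

For the last lemma, fix a frame of $\pi'$ and restrict all rows to $Q$. Let $\mu_\pm$ be the average of the rows of $M$ over $U_0^\pm$. Set
$$g=\|\mu_+-\mu_-\|^2,\qquad V=\sum_\pm\sum_{i\in U_0^\pm}\|M_i-\mu_\pm\|^2,\qquad\beta^2=\tau^2+\sum_{i\in U_0^+\cup U_0^-}\|B_i\|^2 .$$

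**Lemma A.4.** *There is a numerical constant $\eta>0$ such that the following holds conditionally on the first three batches. Suppose that*
$$V+\beta^2\le\eta pg,\qquad pg\ge C\tau^3\Big(\kappa\beta^2+p+\sqrt{p|Q|}+\frac{|Q|}{\kappa m^2}+m\sqrt{|Q|}\Big).\tag{6}$$
*Then $\|(s_F\tilde u_F^TM)_-\|_Q^2\lesssim\beta^2$ with probability at least $1-n^{-6}$.*

### A.2 Conclusion of the proof

We work on the events of Lemmas A.2 and A.4. Their intersection has probability at least $1-n^{-3}$, and its complement contributes at most $nd/n^3\le1$ to the risk. By Lemma A.2 and the definition of the pilot,
$$\Delta(M')\lesssim\Lambda,\qquad\Gamma(\pi')\lesssim\Lambda,\qquad G(\pi',M')\lesssim\kappa\Lambda .$$

**Step 1: comparing two fits.** Let $N,N'$ have misfit $\lesssim\Lambda$, and let $\pi\in\{\pi^*,\pi'\}$. For any $\pi$-system, (3) gives
$$|\mathcal E_N-\mathcal E_{N'}|\lesssim\Lambda+\sqrt{\Lambda\mathcal E_N/\kappa}+\sqrt{\Lambda\mathcal E_{N'}/\kappa}.$$
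By AM–GM, $\mathcal E_N-2\mathcal E_{N'}\lesssim\Lambda$. We apply this to the frames on which the difference is positive, setting the other vectors to zero. This gives
$$\sum_F\big(\|u_F^TN\|_{Q_F}^2-2\|u_F^TN'\|_{Q_F}^2\big)_+\lesssim\Lambda .\tag{7}$$
Applying the first display to $(\mathbf u\pm\mathbf v)/2$ and polarizing gives
$$|\mathcal B_N(\mathbf u,\mathbf v)-\mathcal B_{N'}(\mathbf u,\mathbf v)|\lesssim\Lambda+\sqrt{\Lambda\,(\mathcal E_{N'}(\mathbf u)+\mathcal E_{N'}(\mathbf v))/\kappa}.\tag{8}$$
By rescaling, (7) and (8) hold for all families with norms $\lesssim1$ in which each row lies in at most $\omega/2$ supports. Every family below is of this kind.

**Step 2: $H(M)\lesssim\Lambda$.** We first record a variant of [13, Lemma E.4]. If $X$ has $p$ rows and all its columns are monotone in a common order, then
$$\|X\|_F^2\le2(1+\log_2p)\|X\|_{\rm op}^2 .\tag{9}$$
Indeed, for $x_1\ge\dots\ge x_p$,
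$$\sum_i(x_i)_+^2\le\sum_{2^j\le p}2^j(x_{2^j})_+^2\le\sum_{2^j\le p}2^{-j}\Big(\sum_{i\le2^j}x_i\Big)^2 .$$
Summing over the columns and treating negative parts in the same way proves (9).

Fix a frame of $\pi'$, and define $g'$ as $g$ but with $M'$ in place of $M$. The sequence $e_j$ is nondecreasing, and $g'$ is at least its smallest selected value. By superadditivity, the squared diameters of $U_0^+$ and $U_0^-$ under $M'$ are at most $c_0(g'+1)/\log n$. Hence a unit vector $u$ with zero sum, supported on one of these sets, satisfies
$$\|u^TM'\|_Q^2\le c_0\,p\,(g'+1)/\log n .$$
Take for $u$ the top left singular vector of the centered submatrix of $M$ on $U_0^\pm\times Q$. We combine (9) with (7) applied to these vectors. We then apply (7) to the vectors $\sqrt p\,[U_0^+,U_0^-]$ to replace $g'$ by $g$. For $c_0$ small enough, we obtain
$$V\le\tfrac\eta2\,pg+\zeta_F,\qquad\text{where }\zeta_F\ge0\text{ and }\sum_F\zeta_F\lesssim\Lambda .$$

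If (6) holds, the frame contributes $\lesssim\beta^2$ to $H(M)$ by Lemma A.4. Suppose (6) fails. The pruned sets have at least $p/2$ rows each, so the contribution is at most
$$\|\tilde u_F^TM\|_Q^2\lesssim pg+V\lesssim\zeta_F+\kappa\beta^2+p+\sqrt{p|Q|}+\frac{|Q|}{\kappa m^2}+m\sqrt{|Q|}.$$
Over all frames, $\sum\beta^2\lesssim n+\varepsilon^2$ and $\sum p\lesssim n$. Cauchy–Schwarz, (5) and $\Gamma(\pi')\lesssim\Lambda$ now give $H(M)\lesssim\Lambda$.

It follows that $\Delta(\hat M)+H(\hat M)\lesssim\Lambda$. In particular, (7) and (8) apply to any two of $M$, $M'$ and $\hat M$.

**Step 3: inverted matchings have weight $\lesssim\Lambda$ under $M'$.** Let $\mathcal M$ be a matching of pairs inverted by $\hat\pi$. On each pair, $\pi'$ agrees with exactly one of $\pi^*$ and $\hat\pi$. After splitting $\mathcal M$ in two, we may assume that it is always the same one. Let $N^+\in\{M,\hat M\}$ be the matrix attached to that order, and let $N^-$ be the other.

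Apply Lemma A.3 to $(\pi',M')$ with the pruned sets, and put $X=W_{M'}(\mathcal M)$. Then $v_F^TN^+\ge0\ge v_F^TN^-$ for every $F$. Take $N=N^-$ if $s_F=1$ and $N=N^+$ if $s_F=-1$. In both cases,
$$\langle u_F^TN,v_F^TN\rangle_{Q_F}\le\|(s_F\tilde u_F^TN)_-\|_{Q_F}\,\|v_F^TN\|_{Q_F}.$$
By (7), $\mathcal E_N(\mathbf v)\lesssim X+\Lambda$, and by Step 2, $H(N)\lesssim\Lambda$. We use (8) separately on the frames of each sign, together with $\mathcal E_{M'}(\mathbf u)+\mathcal E_{M'}(\mathbf v)\lesssim X+\kappa\Lambda$. This yields
$$X\lesssim\mathcal B_{M'}(\mathbf u,\mathbf v)\lesssim\sqrt{\Lambda(X+\Lambda)}+\Lambda+\sqrt{\Lambda(X+\kappa\Lambda)/\kappa}.$$
Hence $X\lesssim\Lambda$.

**Step 4: inverted matchings have weight $\lesssim\Lambda$ under $M$.** Consider a frame $(D,r,Q)$ of $\pi^*$, and split the $2r$ rows of $U^+(D,r)\cup U^-(D,r)$ at their median under $\hat\pi$. This produces subsets $U_F^\pm\subset U^\pm(D,r)$ of size $\lceil r/2\rceil$ such that $\hat\pi$ places $U_F^+$ entirely above or entirely below $U_F^-$. We call the frame *concordant* in the first case and *discordant* in the second.

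Let $\mathcal M$ be a matching of pairs inverted by $\hat\pi$, and put $X=W_M(\mathcal M)$. Apply Lemma A.3 to $(\pi^*,M)$ with these subsets.

On concordant frames, $u_F^T\hat M\ge0\ge v_F^T\hat M$. Their contribution to $\mathcal B_{\hat M}(\mathbf u,\mathbf v)$ is therefore nonpositive. By (8), their contribution to $\mathcal B_M(\mathbf u,\mathbf v)$ is $\lesssim\Lambda+\sqrt{\Lambda X}$.

On each discordant frame, pair the rows of $U_F^+$ with those of $U_F^-$. All these pairs are inverted by $\hat\pi$. Over all frames they form a multigraph of degree at most $\omega$, which is a union of at most $2\omega$ matchings. By Jensen's inequality and Step 3, the discordant part of $\mathcal E_{M'}(\mathbf u)$ is $\lesssim\Lambda$. By (7), so is the discordant part of $\mathcal E_M(\mathbf u)$. By Cauchy–Schwarz, these frames contribute $\lesssim\sqrt{\Lambda X}$ to $\mathcal B_M(\mathbf u,\mathbf v)$.

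Thus $X\lesssim\Lambda+\sqrt{\Lambda X}$, so $X\lesssim\Lambda$. Lemma A.1 concludes the proof. ∎

## Appendix B. Proofs of the lemmas of Appendix A

For $D=(a,b]$, write $N_D=N_{(b)}-N_{(a)}$. An interval $(j,i]$ of positions is the disjoint union of its $O(\log n)$ maximal dyadic subintervals, which we call its *pieces*. By Cauchy–Schwarz,
$$\|N_{(i)}-N_{(j)}\|^2\le C\log n\sum_{D\text{ piece of }(j,i]}\|N_D\|^2 .\tag{10}$$

### B.1 Proof of Lemma A.1

Assume $\pi^*=\mathrm{id}$, so that $\mathcal L(\pi)=\sum_i\|M_i-M_{\pi(i)}\|^2$. If $i>j$ and $\pi(i)<\pi(j)$, then
$$0\le M_i-M_j\le(M_i-M_{\pi(i)})+(M_{\pi(j)}-M_j).$$
Squaring and summing over a matching proves the first inequality.

For the second, build a matching of inverted pairs greedily, by decreasing weight. Let $w_i$ be the weight of the pair containing $i$, or $0$ if there is none. Then $\sum_iw_i\le2X$, and every inverted pair satisfies $\|M_i-M_j\|^2\le w_i\vee w_j$. Let $I_l$ be the interval of rows at squared distance at most $w_l$ from $M_l$.

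Let $n_D$ be the number of rows $i$ for which $D=(a,b]$ lies between $i$ and $\pi(i)$. By symmetry, assume that at least half of them satisfy $i\le a$ and $\pi(i)\ge b$. At least as many rows satisfy $\pi(j)<b\le j$. We thus get at least $n_D/2$ disjoint inverted pairs with $i\le a<b\le j$. Each has an endpoint $l$ with $a,b\in I_l$.

By superadditivity at each dyadic level, the sum of $\|M_D\|^2$ over the $D$ with both endpoints in $I_l$ is at most $Cw_l\log n$. With (10), we get $\mathcal L(\pi)\lesssim\sum_Dn_D\|M_D\|^2\lesssim\sum_lw_l\le2X$. ∎

### B.2 Proof of Lemma A.2

**The frames of $\pi^*$.** With probability at least $1-n^{-5}$, we have $|x_{D,k}(Z^{(0)})|\le\tau$ for all cells of $\pi^*$. A flagged cell then has $x_{D,k}(M)>1$ or $|x_{D,k}(B)|>1$. At each length $q$,
$$\sum_{|D|=q}x_{D,k}(M)\le3\sqrt q,\qquad\sum_{|D|=q}\sum_kx_{D,k}(B)^2\le4\varepsilon^2 .$$
The number $\Phi_q$ of flagged cells of length $q$ therefore satisfies
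$$\Phi_q\le\frac{d\bar n}q\wedge\big(3d\sqrt q+4\varepsilon^2\big)\le C(R+\varepsilon^2).$$

Let $\nu_q$ be the number of open or terminal cells of length $q$. If $q\ge\bar n/m$, then $\nu_q\le md$. Otherwise each such cell has an open parent, so $\nu_q\le2m\Phi_{2mq}$. In both cases $\nu_q\lesssim m(R+\varepsilon^2)$ and $\nu_q/q\lesssim m(d\sqrt m+\varepsilon^2)$. Cauchy–Schwarz at each length gives
$$\Gamma(\pi^*)\lesssim\frac{R+\varepsilon^2}{\kappa m}+\sqrt{nm^2\,(m^{3/2}d+m\varepsilon^2)} .$$
The assumption $d\le n^{4/3}$ implies $d\le\sqrt{nR}$. Hence $m^{5/2}d\lesssim R$ by (2), and $m^{3/2}d\lesssim\kappa\Psi_\kappa$. Since $nm^2\lesssim\Psi_\kappa/\kappa$, we get $\Gamma(\pi^*)\lesssim\Lambda$.

Next, let $(D,k)$ be terminal with $|D|=q$, and let $D'=(a',b']$ be its ancestor of length $mq$. The cell $(D',k)$ is not flagged, and either it is a root or its parent is flagged. Hence $x_{D',k}(M)\le3\tau+|x_{D',k}(B)|$. There are at most $d+2\sum_q\Phi_q$ such cells $(D',k)$.

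Since $m\ge2$, monotonicity gives
$$M_{(b'+q-1),k}-M_{(a'-q+1),k}\le2x_{D',k}(M)/\sqrt{mq}.$$
Summing over the $m$ intervals of length $q$ in $D'$, whose enlargements overlap at most three times, we obtain
$$\sum_{D\subset D',\,|D|=q}q\,\big(M_{(b+q-1),k}-M_{(a-q+1),k}\big)^2\le36\,x_{D',k}(M)^2/m .$$
Therefore $G(\pi^*,M)\lesssim(R+\varepsilon^2)/m\lesssim\kappa\Lambda$.

**The misfit of $M$.** Condition on $Y^{(0)}$ and fix a $\pi$-system $\mathbf u$. We can write $\hat{\mathcal E}(\mathbf u)=\langle Y^{(1)},\mathcal KY^{(2)}\rangle$. The operator $\mathcal K$ is positive semidefinite, with norm at most $\omega$ and trace at most $\sum_F|Q_F|$.

We use the Hanson–Wright inequality [15] in the following form. For independent vectors $Z,Z'$ with independent centered $\sigma$-subGaussian entries, with probability at least $1-2e^{-t}$,
$$|\langle Z,\mathcal KZ'\rangle|\le C\sigma^2\big(\sqrt t\,\|\mathcal K\|_F+t\|\mathcal K\|_{\rm op}\big).$$
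The two linear terms are subGaussian, and $\|\mathcal KA\|_F^2\le\omega\,\mathcal E_A(\mathbf u)$. So, with probability at least $1-6e^{-t}$,
$$|\hat{\mathcal E}(\mathbf u)-\mathcal E_A(\mathbf u)|\lesssim\sqrt{t\,\mathcal E_A(\mathbf u)}+\Big(t\sum_F|Q_F|\Big)^{1/2}+t .$$

A system has $O(n\omega)$ nonzero coordinates. Round them toward zero to multiples of $n^{-10}$. On the event that all observed entries are at most $1+\tau$ in absolute value, this changes $\hat{\mathcal E}$ and $\mathcal E_A$ by $O(1)$. The logarithm of the number of pairs formed by a permutation and a rounded system is $\lesssim n$. The last display therefore holds for all $\pi$ and $\mathbf u$ simultaneously, with some $t\lesssim n$.

Finally, $|\mathcal E_A^{1/2}-\mathcal E_M^{1/2}|\le\sqrt\omega\,\varepsilon$. By AM–GM, the term involving $\sum_F|Q_F|$, with its polylogarithmic factor, is at most $\Gamma(\pi)$ plus a quantity $\lesssim n\kappa m^2$. With (2) and (5), this proves (3) for $N=M$ and some $\Delta\lesssim\Lambda$. ∎

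### B.3 Proof of Lemma A.3

Identify each pair with the interval $(j,i]$ between its two positions. Let $\mathcal M_D$ be the set of pairs having $D=(a,b]$ as a piece. The parent of $D$ is not contained in such a pair. So either all these pairs have $i\in[b,b+|D|)$ or all have $j\in(a-|D|,a]$. Hence $|\mathcal M_D|\le|D|$.

*Open frames.* Let $r$ be the largest power of two not exceeding $1\vee(|\mathcal M_D|/4)$. Assign $\mathcal M_D$ to the open frame with parameters $D$ and $r$, and assign nothing to the other open frames of $D$. Then $|\mathcal M_D|\le8r$. At most $2(r-1)\le|\mathcal M_D|/2$ pairs of $\mathcal M_D$ fail to satisfy both $j\le a-r+1$ and $i\ge b+r-1$. Therefore, if $\mathcal M_D\ne\emptyset$,
$$\|u_F^TN\|^2\le r\,\|N_{(b+r-1)}-N_{(a-r+1)}\|^2\le2W_N(\mathcal M_D).$$

*Terminal frames.* Assign to the terminal frame of $D$ all the pairs with a piece inside $D$. Such a pair lies in $\mathcal M_D$ or has an endpoint strictly between $a$ and $b$. So there are at most $2|D|$ of them, and each pair is used $O(\log n)$ times. These frames contribute at most $G(\pi,N)$ to $\mathcal E_N(\mathbf u)$.

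This proves the bound on $\mathcal E_N(\mathbf u)$. The bound on $\mathcal E_N(\mathbf v)$ follows from $\|v_F^TN\|^2\le8W_N(\mathcal M_F)$.

For the remaining bound, note that $u_F^TN\ge\sqrt{r_F}\,N_D$ whenever $\mathcal M_F\neq\emptyset$. Fix a pair, one of its pieces $D_0$ and a column $k$. The cell $(D_0,k)$ is open or lies in a terminal cell. In either case the pair is assigned to a frame with $D\supseteq D_0$ and $k\in Q_F$. The piece then contributes at least $N_{D,k}N_{D_0,k}\ge N_{D_0,k}^2$ to $\mathcal B_N(\mathbf u,\mathbf v)$. All other contributions are nonnegative, so (10) concludes. ∎

### B.4 Proof of Lemma A.4

All rows are restricted to $Q$. Below we bound polynomially many linear forms $\langle Z^{(t)},W\rangle$, each with $W$ independent of $Z^{(t)}$. With probability at least $1-n^{-6}$, each is at most $\tau\|W\|_F$ in absolute value. We work on this event.

**Step 1: core rows are never deleted.** For $i\in U_0^\pm$, let $\alpha_i=\|M_i-\mu_\pm\|$. Call $i$ a *core row* if $\alpha_i+\|B_i\|\le\eta^{1/4}\sqrt g$. By (6), all but at most $2\sqrt\eta\,p$ rows are core rows.

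Suppose the current sets $U^\pm$ contain all the core rows. The averages of $A$ over them are then within $C\sqrt{\eta g}$ of $\mu_\pm$. Let $w$ be the difference of these averages and $z$ their midpoint. The score of row $i$ differs from $\langle w,A_i-z\rangle$ by at most
$$2\tau\Big(\|w\|+2\tau\sqrt{|Q|/p}\Big)+\frac{2\tau}{\sqrt p}\|A_i-z\|\le\frac g{10}+\frac{2\tau}{\sqrt p}\|A_i-z\| ,\tag{11}$$
where we used (6). For a core row of $U^\pm$, we have $\langle w,A_i-z\rangle=\pm g/2+O(\eta^{1/4}g)$. Since $\tau\le\beta\le\sqrt{\eta pg}$, the row is kept when $\eta$ is small. By induction, core rows are never deleted and no deletion is skipped.

**Step 2: few stray rows survive.** No row of one core lies between two rows of the other in the order $\pi^*$. Otherwise it would be within $2\eta^{1/4}\sqrt g$ of them under $M$. So one core lies entirely above the other. The procedure is symmetric in $U^+$ and $U^-$, so we assume that the core of $U^+$ is on top.

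Let $i_+$ be the lowest core row of $U^+$ and $i_-$ the highest core row of $U^-$. Call a row *stray* if it lies in $U^-$ above $i_+$, or in $U^+$ below $i_-$. Let $k$ be the current number of stray rows.

Replace the stray rows of $M$ in $U^-$ by $M_{i_+}$, and those in $U^+$ by $M_{i_-}$. Let $w^\circ$ be the resulting difference of averages. Core rows make up more than half of each set, so the two averages lie on either side of $(M_{i_+}+M_{i_-})/2$. Hence $w^\circ\ge0$.

For a stray row $i\in U^-$, both $\|M_i-M_{i_+}\|$ and $\|M_{i_+}-M_{i_-}\|$ are at most $\|M_i-M_{i_-}\|$. It follows that $\|M_i-M_{i_+}\|\le2\alpha_i$ and $\sqrt g\le2\alpha_i$. The symmetric statement holds in $U^+$. By Cauchy–Schwarz and $V\le\eta pg$, both $w$ and $[U^+,U^-]^TM$ are within distance
$$\delta=C\sqrt{(\beta^2+\eta kg)/p}$$
of $w^\circ$. Note that $\tau/\sqrt p\le\delta\le C\sqrt{\eta g}$.

For a stray row $i\in U^-$, we have $\langle w^\circ,M_i-M_{i_+}\rangle\ge0$ and $\langle w,M_{i_+}-z\rangle\ge g/3$. With (11), its score is at least
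$$g/5-C\delta\alpha_i-C\sqrt g\,\|B_i\| .$$
So it survives only if $\delta^2\alpha_i^2+g\|B_i\|^2\ge cg^2$. The same holds in $U^+$. The number of surviving stray rows is thus at most
$$C(\delta^2V+g\beta^2)/g^2\le C\eta^2k+C\beta^2/g\le k/2+C\beta^2/g .$$
Since $2^{T_0}\ge2pg$ and $\beta\ge1$, after $T_0$ rounds we have $k\le C\beta^2/g$. Hence $\delta^2\le C\beta^2/p$. This gives $\|(\tilde u_F^TM)_-\|^2\lesssim\beta^2$, and it remains to prove that $s_F=1$.

**Step 3: the sign test.** The vectors $y^1,\dots,y^4$ have mean $\theta=\sqrt p\,w/2$, with $\|\theta\|^2\ge pg/8$ and $\|\theta_-\|\le C\beta$. Their coordinates are within $\tau$ of those of $\theta$.

If $|y_k^1|>2\tau$, then $y_k^1$ has the sign of $\theta_k$ and $\frac49\theta_k^2\le(y_k^1)^2\le4\theta_k^2$. Otherwise $|\theta_k|\le3\tau$, and the $k$-th term of (4) has mean $\theta_k/m+m\theta_k^3$ given $y^1$. This mean is at least $2\theta_k^2$ if $\theta_k\ge0$. If $\theta_k<0$, it is at least
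$$-\kappa\theta_k^2-\frac1{\kappa m^2}-3\tau m\theta_k^2 .$$
To bound the fluctuations, write
$$y_k^2y_k^3y_k^4-\theta_k^3=(y_k^2-\theta_k)y_k^3y_k^4+\theta_k(y_k^3-\theta_k)y_k^4+\theta_k^2(y_k^4-\theta_k).$$
Each term is linear in one batch given the others. The second sum in (4) therefore deviates from its conditional mean by at most $Cm\tau^3\sqrt{|Q|}$. Since $m\le4\kappa$, the statistic (4) is at least
$$\frac{pg}{18}-C\tau\kappa\beta^2-\frac{|Q|}{\kappa m^2}-Cm\tau^3\sqrt{|Q|},$$
which is positive by (6). ∎

## Appendix C. Proof of the minimax lower bound

**Step 1: reductions.** First, $\mathcal R^*(\varepsilon)\ge c\sqrt{nR}$ by (1).

Second, $\mathcal R^*(\varepsilon)\ge c\varepsilon^2$. To see this, take $A\equiv1/2$ and form $\lfloor n/2\rfloor$ pairs of rows. Let $M$ equal $1/2\pm\varepsilon/(2\sqrt{nd})$ on the two rows of each pair, and $1/2$ on a leftover row. Exchanging the rows in every pair does not change the law of the data. Any permutation inverts at least half of the pairs under one of these two hypotheses, and Lemma A.1 applies.

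These two bounds prove the theorem unless $d\ge n^{2/3}$ and $n\le\varepsilon^2\le R$, which we now assume.

Let $\mathcal R_G(\varepsilon)$ be the minimax risk over $\Theta(\varepsilon)$ when one observes $Y=A+Z$ with independent standard Gaussian entries. With $h=\lceil C\log n\rceil$, we claim that
$$\mathcal R^*(\varepsilon)\ge\mathcal R_G(\varepsilon)/h-1 .\tag{12}$$
Each entry of $Y/\sqrt h$ is distributed as the mean of $h$ independent $N(A_{ik}/\sqrt h,1)$ variables. By sufficiency, we can generate these variables from $Y$. They provide a Poisson sample for the matrix $A/\sqrt h$, unless some entry is requested more than $h$ times. That has probability at most $1/(nd)$. The triple $(A/\sqrt h,M/\sqrt h,\pi^*)$ lies in $\Theta(\varepsilon)$ and its loss is divided by $h$, which proves (12).

**Step 2: the common design.** Let $P$ be the power of two in $[n^{2/3},2n^{2/3})$ and let $S=\lfloor n/P\rfloor$. Then $S\le\sqrt P$, $n/2\le SP\le n$ and $cR\le Sd\le R$. Form $S$ groups of $P$ rows, and set the remaining rows of $A$ and $M$ to $1$.

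In this appendix, $m\le P/2$ is any power of two. Split each group into $m$ blocks of equal size, and each block into pairs. Each pair has an upper row and a lower row. The order $\pi^*$ sorts by group, then by block, and puts the lower rows first within a block.

For $1\le j\le m$, define two vectors of $\mathbb R^P$:

- $e_j$ equals $-P^{-1/2}$ on the blocks before $j$, $0$ on block $j$, and $P^{-1/2}$ on the blocks after $j$;
- $v_j$ equals $\sqrt{m/P}$ on the upper rows of block $j$, $-\sqrt{m/P}$ on its lower rows, and $0$ elsewhere.

The $v_j$ are orthonormal and orthogonal to all the $e_{j'}$, and $\|e_j\|\le1$. The vector $we_j+tv_j$ is nondecreasing in the order $\pi^*$ whenever
$$0\le t\le w/\sqrt m,\qquad w\le1 .\tag{13}$$

Independently for each column and each group $l$, we will draw vectors $x,x^\circ\in[-1,1]^P$, with $x^\circ$ of the form (13). On this column and group, we set
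$$A=\frac14+\frac l{2S}+\frac x4,\qquad M=\frac14+\frac l{2S}+\frac{x^\circ}4 .$$
Both matrices have entries in $[0,1]$. Since $\|x^\circ\|_\infty\le P^{-1/2}\le1/S$, the matrix $M$ is $\pi^*$-isotonic. A column with $x^\circ=we_j+tv_j$ adds $t^2m/(4P)$ to the weight of each pair of block $j$.

**Step 3: cancelling the first order.**

**Proposition C.1.** *If $m^3\le R/n$, then $\mathcal R_G(m\sqrt n)\ge c\sqrt{mnR}$.*

*Proof.* Choose the upper row of each pair by independent fair signs $z$. Let $q=c_1\sqrt{m^3P/d}$, which is at most $1$ for a small constant $c_1$. Draw $j$ uniformly and $\xi\sim{\rm Bernoulli}(q)$, and put
$$x^\circ=e_j+\frac\xi{\sqrt m}v_j,\qquad x=e_j+\frac{\xi-q}{\sqrt m}v_j .$$
Then $\|B\|_F^2=Sdq^2/(16m)\le nm^2$.

Consider one column in one group, with the baseline removed. Given $z$, its density with respect to $N(0,I_P)$ is
$$L_z(y)=\frac1m\sum_jE_j(y)\,f(\langle y,v_j\rangle).$$
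Here $E_j(y)=\exp(\langle y,e_j\rangle/4-\|e_j\|^2/32)$ and $f(s)=\mathbb E\,e^{ts-t^2/2}$, with $t=(\xi-q)/(4\sqrt m)$. The reference density $L_0=m^{-1}\sum_jE_j$ does not depend on $z$.

Under $N(0,I_P)$, the variables $f(\langle y,v_j\rangle)$ are independent of each other and of all the $E_{j'}$. They have mean $1$. With $t'$ an independent copy of the centered variable $t$, their variance is
$$\mathbb E\,e^{tt'}-1\le(\mathbb Et^2)^2\le q^2/m^2 .$$
By Jensen's inequality, $1/L_0\le m^{-1}\sum_{j'}1/E_{j'}$. Also $\mathbb E[E_j^2/E_{j'}]=\exp(\|e_j-e_{j'}\|^2/16)\le2$. Therefore
$$\chi^2(L_z,L_0)\le\frac{q^2}{m^2}\cdot\frac1{m^2}\sum_j\mathbb E\frac{E_j^2}{L_0}\le\frac{2q^2}{m^3}.$$

Summing over columns and groups, the mutual information between $z$ and $Y$ is at most $2Sdq^2/m^3=2c_1^2SP$. The $SP/2$ signs are independent, so their average information is at most $4c_1^2$. By Pinsker's inequality, for $c_1$ small, any estimator inverts an expected fraction at least $0.45$ of the pairs.

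In a given group, the number of columns with index $j$ and $\xi=1$ is binomial with mean $dq/m\ge c_1n^{1/3}$. With probability at least $0.9$, all these counts are at least $dq/(2m)$. Every pair then has weight at least $dq/(8mP)$. By Lemma A.1, the Bayes risk is at least $cSdq/m\ge c\sqrt{mnR}$. ∎

**Step 4: cancelling all odd moments.** Let $K=\lceil C\log n\rceil$.

**Proposition C.2.** *If $4K^4\le m\le\sqrt d/2$, then $\mathcal R_G\big(CK^3\sqrt{R/m^3}\big)\ge cR/m^2$.*

*Proof.* Fix the upper rows. Let $x\mapsto x^\sharp$ exchange the two coordinates of every pair. It fixes each $e_j$ and changes the sign of each $v_j$. Put $\bar v=m^{-1/2}\sum_jv_j$ and
$$\mathcal X=\{we_j+tv_j:\ 0\le w\le1,\ |t|\le1,\ j\le m\}\cup\{t\bar v:\ |t|\le1\}.$$
Let $\mathcal P$ be the space of polynomials $f$ on $\mathbb R^P$ of degree at most $K$ with $f(x^\sharp)=-f(x)$. Write $\|f\|=\sup_{\mathcal X}|f|$. We construct a probability measure on $\mathcal X$ under which every $f\in\mathcal P$ has mean zero.

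Markov's inequality states that a polynomial $\phi$ of degree at most $K$ satisfies $\sup_{[-1,1]}|\phi'|\le K^2\sup_{[-1,1]}|\phi|$. Hence
$$|\phi(m^{-1/2})-\phi(0)|\le2K^2m^{-1/2}\sup_{[0,1]}|\phi| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\gamma$ on $[0,1]$, of total variation $\bar\gamma\le2K^2m^{-1/2}\le1$, such that
$$\int\phi\,d\gamma=\phi(m^{-1/2})-\phi(0)\qquad\text{whenever }\deg\phi\le K .\tag{14}$$
Let $\mathrm{sgn}$ be the density of $\gamma$ with respect to $|\gamma|$. With $j$ uniform, define three laws for $(x,x^\circ)$:

- under $\nu_1$, $x=x^\circ=m^{-1/2}e_j+m^{-1}v_j$;
- under $\nu_2$, $x^\circ=we_j$ and $x=we_j-\mathrm{sgn}(w)(\bar\gamma/m)v_j$, where $w\sim|\gamma|/\bar\gamma$;
- under $\nu_3$, $x^\circ=0$ and $x=-m^{-3/2}\bar v$.

Only $\nu_1$ carries a signal. The other two cancel its first-order effect at a much smaller cost.

For $f\in\mathcal P$, let $\phi_j(w)$ be the derivative of $t\mapsto f(we_j+tv_j)$ at $t=0$. The maps $t\mapsto f(we_j+tv_j)$ and $t\mapsto f(t\bar v)$ are odd. By three applications of Markov's inequality, each differs from its linear term by at most $K^6|t|^3\|f\|/6$. By (14), the means of the linear terms under $\nu_1$, $\nu_2$ and $\nu_3$ are
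$$\frac1{m^2}\sum_j\phi_j(m^{-1/2}),\qquad-\frac1{m^2}\sum_j\big(\phi_j(m^{-1/2})-\phi_j(0)\big),\qquad-\frac1{m^2}\sum_j\phi_j(0).$$
They add up to zero. Since $|t|\le1/m$ in all three cases,
$$\Big|\int f\,d(\nu_1+\nu_2+\nu_3)\Big|\le K^6m^{-3}\|f\|\qquad\text{for all }f\in\mathcal P .$$

By Hahn–Banach again, a signed measure on $\mathcal X$ of total variation at most $K^6m^{-3}\le1$ cancels this linear functional. Replacing its negative part by the image of that part under $\sharp$ leaves integrals of $f\in\mathcal P$ unchanged. We obtain a positive measure $\nu_4$, for which we set $x^\circ=0$. Let $\nu$ be $(\nu_1+\nu_2+\nu_3+\nu_4)/4$, with the remaining mass at $x=x^\circ=0$. Then $\int f\,d\nu=0$ for all $f\in\mathcal P$. Since $\|x\|^2\le2$ on $\mathcal X$,
$$\mathbb E_\nu\|x-x^\circ\|^2\le\frac14\Big(\frac{4K^4}{m^3}+\frac1{m^3}+\frac{2K^6}{m^3}\Big)\le\frac{2K^6}{m^3}.\tag{15}$$

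Under the first hypothesis, draw $(x,x^\circ)$ from $\nu$. Under the second, apply $\sharp$ to both vectors and exchange the two rows of every pair in $\pi^*$. Every polynomial is the sum of a $\sharp$-even and a $\sharp$-odd part, so the two laws of $x$ have the same moments up to degree $K$.

Let $\mu$ be the difference of these two laws, and let $L,L'$ be the densities of one observed column in one group with respect to $N(0,I_P)$. Then
$$\mathbb E(L-L')^2=\iint e^{\langle x,x'\rangle/16}\,d\mu(x)\,d\mu(x')\le4\sum_{i>K}\frac{8^{-i}}{i!}\le\frac1{K!}.$$
The total variation distance between the two laws of $Y$ is thus at most $Sd/\sqrt{K!}\le0.1$. When the hypothesis is chosen by a fair coin, any estimator inverts at least half of the pairs with probability at least $0.45$.

By (15), $\|B\|_F^2\le CK^6R/m^3$ with probability at least $0.9$. Since $d/m\ge2n^{1/3}$, with probability at least $0.9$ every block is selected by at least $d/(8m)$ columns drawn from $\nu_1$. Every pair then has weight at least $d/(32m^2P)$.

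These three events occur together with probability at least $1/4$. On their intersection, the parameter lies in the required class, and Lemma A.1 gives a loss of at least $cSd/m^2\ge cR/m^2$. ∎

**Step 5: choice of $m$.** Take the smallest power of two $m\ge CK^4(R/\varepsilon^2)^{1/3}$. Since $\varepsilon^2\ge n$, we have $m\lesssim d^{1/3}$, so $m\le\sqrt d/2$ for large $n$. Proposition C.2 gives
$$\mathcal R_G(\varepsilon)\gtrsim R^{1/3}\varepsilon^{4/3}.$$
If $(\varepsilon^2/n)^{5/2}>R/n$, this term dominates $(n\varepsilon^2)^{1/4}\sqrt R$. Otherwise, the largest power of two $m\le\varepsilon/\sqrt n$ satisfies $m^3\le R/n$, and Proposition C.1 gives
$$\mathcal R_G(\varepsilon)\ge c\,(n\varepsilon^2)^{1/4}\sqrt R .$$
Together with (12) and the two bounds of Step 1, this proves Theorem 2.1. ∎
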